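# The Cost of Learning a Probabilistic Model: A Value of Information Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how much expected utility an investor must give up because he learns his model from $N$ independent observations. The investor bets on finite conditional horse races. He is compared with the best member of a $J$-feature maximum expected utility family of Friedman and Sandow (2003). We impose no bounds on the features or parameters, and the family need not contain the true measure. The utility is smooth, increasing and strictly concave, tends to $-\infty$ at the lower end of its domain, and is bounded above if debt is unlimited.

For all odds and all $J\ge3$, we show that the minimax regret, in the worst case over features and benchmark models, lies between $\Omega(J/N)/1000$ and $5\,\Omega(J/N)$. Here $\Omega(t)$ is the largest value, to this investor, of a tip about the winner whose Hellinger information is at most $t$. For $N\ge J$, the regret is therefore of order $(J/N)^{1/\kappa}$ for power utility with risk aversion $\kappa>1$ and odds of at least $3/2$. It is of order $(J/N)^{1/B}$ for exponential utility with longest odds $B$. Learning is possible uniformly over all races if and only if utility is bounded above and wealth is bounded below. With the comparison stated in terms of guaranteed utilities, the main theorem extends to every finite-state decision problem whose utilities are bounded above.

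**Keywords:** Learning Probabilistic Models, Expected Utility, Minimax Regret, Value of Information, Hellinger Distance

## 1. Introduction

An investor who fits a model to data and then bets on it will usually do worse than one who is handed the best parameters. He would like to know how large this shortfall must be, and how it depends on his attitude toward risk and on the payoffs that he faces. In this paper, we show that the shortfall is governed by a quantity that involves no learning at all: the value to the investor of a small amount of inside information about a single race.

Friedman and Sandow (2003) pose the problem of learning a model so as to maximize the true expected utility of an investor who believes it. They minimize a utility-based relative entropy under feature constraints. This leads to a $J$-parameter family of models, which is an exponential family when the utility is logarithmic (see also Grünwald and Dawid, 2004). They support their method with a robustness theorem and a large-sample argument. They do not determine how nearly their objective can be met with $N$ observations.

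Later guarantees for generalized maximum entropy methods depend on the sizes of the features and parameters (Altun and Smola, 2006; Dudík et al., 2007). General fast-rate results, such as that of Puchkin and Zhivotovskiy (2023), need boundedness and curvature conditions that fail when a bad bet can be ruinous. Bounds that are free of such conditions have been found for particular losses. Forster and Warmuth (2002) treat squared loss with a bounded response. For binary logistic regression, Foster et al. (2018) and Mourtada and Gaïffas (2022) weaken the dependence on the parameter norm. Qian et al. (2024) remove it, and obtain an excess risk of order $J\log N/N$. We know of no earlier result that identifies the distribution-free rate for a general utility.

The value of information has a separate history. Kelly (1956) showed that a tip is worth its mutual information to a logarithmic investor. DeGroot (1962) studied the analogous quantity for general decision problems, and Friedman et al. (2007) studied it for the horse race. Stratonovich (1965) maximized it under a constraint on Shannon information. We use a constraint on Hellinger information instead, and call the maximum $\Omega(t)$.

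Our main result (Theorem 1) states that the minimax regret equals $\Omega(J/N)$, up to factors that depend on neither the utility, the odds, nor the number of horses. It resembles the theorem of Donoho and Liu (1991), in which a Hellinger modulus over pairs of measures governs the estimation of a linear functional. Pairs are not enough in our problem. We show that every tip is controlled by two simple kinds, pairs and rare leaks of the winner's name, and that both kinds can be hidden in a family with few features.

The upper bound comes from a single procedure that applies to all of our utilities. It solves randomly reweighted versions of the dual problem of Friedman and Sandow and combines the solutions into a model outside their family. Leaving the family is necessary (Theorem 3). Our results concern expected regret, finite state spaces and the worst case over features. We make no claim about running time.

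In Section 2, we state our results for horse races and compute the rates for standard utilities. In Section 3, we extend the main theorem to general markets. The longer proofs are in the appendices.

## 2. Conditional Horse Races

### 2.1 Preliminaries

A horse race has $m\ge2$ states $y$, with odds $O_y$ and prices $\pi_y=1/O_y$. We normalize so that $\sum_y\pi_y=1$; a fixed track take can be absorbed into the unit of wealth. A bet is a vector $W$ of final wealths with $\sum_y\pi_yW_y\le1$. We write $\Delta$ for the probability simplex and $e_y$ for its vertices.

**Assumption 1** *The utility $U:(a,\infty)\to\mathbf R$, with $-\infty\le a<1$, is strictly increasing, strictly concave and twice differentiable, and $U(W)\to-\infty$ as $W\downarrow a$. If $a=-\infty$, then $U$ is bounded above.*

The last condition only excludes races in which knowing the winner yields infinite utility. The logarithmic and exponential utilities satisfy Assumption 1, as do the power utilities with risk aversion greater than one.

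We describe bets by their utility vectors. For $\nu\in\mathbf R_+^m$, put

$$\mathcal K=\Big\{(U(W_y))_y:\sum_y\pi_yW_y\le1\Big\},\qquad V(\nu)=\sup_{u\in\mathcal K}\nu^Tu. \tag{1}$$

The set $\mathcal K$ is nonempty, closed, convex and bounded above. It is also *downward closed*: if $u\in\mathcal K$ and $u'\le u$, then $u'\in\mathcal K$. By separation, $u\in\mathcal K$ if and only if $\nu^Tu\le V(\nu)$ for all $\nu\in\Delta$. Hence, for every *score* $s\in\mathbf R^m$,

$$\mu(s):=\min\{c:s-c\mathbf 1\in\mathcal K\}=\sup_{\nu\in\Delta}\{\nu^Ts-V(\nu)\}. \tag{2}$$

The function $\mu$ is finite, convex, nondecreasing and Lipschitz. The bet $W_y=U^{-1}(s_y-\mu(s))$ exhausts the budget. By the first-order conditions, it is the optimal bet of an investor who believes the model

$$q_y\ \propto\ \frac{1}{O_y\,U'\big(U^{-1}(s_y-\mu(s))\big)}. \tag{3}$$

This is the connecting equation of Friedman and Sandow (2003).

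Fix a nonempty set $\mathcal O$ of odds vectors. It may consist of a single vector, or contain vectors of different lengths.

**Definition 1** *A learning problem with $J$ features consists of a finite set of contexts $x$ and, for each context, odds from $\mathcal O$, a benchmark score $u^0(x,\cdot)$, and feature vectors $f(x,y)\in\mathbf R^J$. Its family is given by*

$$u_\beta(x,y)=s_\beta(x,y)-\mu_x(s_\beta(x,\cdot)),\qquad s_\beta(x,y)=u^0(x,y)+\beta^Tf(x,y),\qquad\beta\in\mathbf R^J, \tag{4}$$

*where $\mu_x$ is the function in Equation 2 for the odds at $x$.*

Thus $u_\beta(x,y)$ is the utility earned by an investor who believes the Friedman–Sandow model with parameter $\beta$. The benchmark model corresponds to $\beta=0$. We note that $u_\beta$ is concave in $\beta$.

A *rule* receives $N$ independent observations from an unknown distribution $P$ of $(X,Y)$. It returns, possibly at random, a vector $\hat u(x,\cdot)\in\mathcal K_x$ for each $x$. Its regret is

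$$\sup_\beta E_P[u_\beta(X,Y)]-E[\hat u(X,Y)],$$

where the second expectation is over the sample, any randomization, and a fresh observation.

**Objective:** *Find the minimax regret*

$$R(N,J)=\sup_{\text{problems with }J\text{ features}}\ \ \inf_{\text{rules}}\ \ \sup_P\ \text{regret}.$$

The rule may depend on the problem, so only $P$ is unknown.

### 2.2 The Value of a Tip

We write $h(\rho,\rho')=1-\int\sqrt{d\rho\,d\rho'}$ for the squared Hellinger distance. We identify a signal about the winner with the posterior that it produces.

**Definition 2** *A tip is a random element $Q$ of $\Delta$. Its prior is $\nu=E[Q]$. Its value and its Hellinger information are*

$$\mathrm{val}(Q)=E[V(Q)]-V(\nu),\qquad I(Q)=E[h(Q,\nu)].$$

*For $t>0$, we let $\Omega(t)$ be the supremum of $\mathrm{val}(Q)$ over all odds in $\mathcal O$ and all tips with $I(Q)\le t$.*

For a positive prior, the value is the expected generalized relative entropy $E[D_{U,O}(Q\|\nu)]$. With $r_y=Q_y/\nu_y$ on the support of $\nu$, we have

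$$\sum_y\nu_yE(\sqrt{r_y}-1)^2=2I(Q). \tag{5}$$

Suppose that a tip reveals which cell $C$ of a partition contains the winner, and that one cell has prior probability $1-\tau$. Then

$$I(Q)=1-\sum_C\nu(C)^{3/2}\le\tfrac32\tau. \tag{6}$$

**Lemma 1** *Every tip satisfies $\mathrm{val}(Q)\le\Omega(t)\max\{1,I(Q)/t\}$.*

Proof: If $I(Q)>t$, toss an independent coin, and use $Q$ with probability $t/I(Q)$ and $\nu$ otherwise. This multiplies both the value and the information by $t/I(Q)$. □

We can now state our main result.

**Theorem 1** *Under Assumption 1, for every $\mathcal O$, every $N\ge1$ and every $J\ge3$,*

$$\frac1{1000}\,\Omega\Big(\frac JN\Big)\ \le\ R(N,J)\ \le\ 5\,\Omega\Big(\frac JN\Big).$$

*The upper bound also holds for $J=1,2$. Infinite values are allowed.*

Proof: The upper bound follows from Theorem 2 below. For the lower bound, see Appendix C.

In the problems used for the lower bound, some member of the family comes arbitrarily close to the best possible bet under $P$. In the worst case, then, misspecification costs no more than a constant factor.

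### 2.3 Modeling Approach

Put $t=J/N$, suppose that $\Omega(t)<\infty$, and let $\Lambda=2\Omega(t)/t$. Fix $\lambda>0$. Given the observations $(x_i,y_i)$, we proceed as follows.

1. Let $w_1,\dots,w_N$ be independent exponential variables with mean one. Let $\rho$ be the distribution, for the given data, of
$$\hat\beta(w)=\arg\max_\beta\Big\{\sum_iw_iu_\beta(x_i,y_i)-\lambda|\beta|^2\Big\}.$$
2. For each $x$ and $y$, form the score
$$g(x,y)=\sup_{\rho'}\Big\{\int u_\beta(x,y)\,d\rho'(\beta)-\Lambda h(\rho,\rho')\Big\}, \tag{7}$$
where $\rho'$ ranges over all probability measures on $\mathbf R^J$.
3. Return the model given by Equation 3 with $s=g(x,\cdot)$. Its utility is $\hat u(x,y)=g(x,y)-\mu_x(g(x,\cdot))$.

The score is finite, because $\mathcal K_x$ is bounded above and $\rho'$ may be a point mass. Step 1 is the weighted bootstrap of Rubin (1981) and Newton and Raftery (1994). Steps 2 and 3 follow the pattern of the aggregating algorithm of Vovk (1990), with Hellinger distance in place of relative entropy.

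**Theorem 2** *Under Assumption 1, for every learning problem, $P$ and $\beta$, this rule satisfies*

$$E[\hat u(X,Y)]\ge E_P[u_\beta(X,Y)]-5\,\Omega(J/N)-\frac{\lambda|\beta|^2}{N+1}.$$

*Moreover, given the problem, $N$ and $\eta>0$, every sufficiently small $\lambda$ gives regret at most $5\,\Omega(J/N)+\eta$ for all $P$.*

Proof: See Appendices A and B.

The model that we return need not belong to the family. The next theorem shows that this cannot be avoided. It applies, in particular, to every method that selects a member of the family from the efficient frontier. Hazan et al. (2014) prove a related limitation for logistic regression with bounded parameters.

**Theorem 3** *Under Assumption 1, there is a constant $c_U>0$ with the following property. For every $N$, there is a problem with one feature and two horses at even odds in which every rule that returns some $u_\beta$ has regret at least $c_U$ for some $P$.*

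Proof: See Appendix E.

### 2.4 Examples

Throughout this section, $0<t\le1$. By Theorem 1, each estimate gives the order of $R(N,J)$ for $3\le J\le N$, on putting $t=J/N$. The proofs are in Appendix D.

#### 2.4.1 EXAMPLE: POWER UTILITY AND OTHER UTILITIES BOUNDED ABOVE

**Proposition 1** *Let $U$ satisfy Assumption 1 with $a=0$. Suppose that $U$ is bounded above and that $-WU''(W)/U'(W)\ge\kappa_0>0$ for all $W$. Put*

$$\Phi(t)=\inf_{0<\epsilon\le1/2}\{\epsilon+t\,(\sup U-U(\epsilon))\}.$$

*Then $\Omega(t)\le C\Phi(t)$ for every $\mathcal O$. If some vector in $\mathcal O$ has all odds at least $3/2$, then also $\Omega(t)\ge c\,\Phi(t)$. The constants $c,C>0$ depend only on $U$.*

The function $\Phi$ balances the cost of a cash reserve $\epsilon$ against the loss when an event of probability $t$ leaves the investor with nothing else. For $U(W)=(W^{1-\kappa}-1)/(1-\kappa)$ with $\kappa>1$, it has order $t^{1/\kappa}$. A small regret $\delta$ therefore requires on the order of $J\delta^{-\kappa}$ observations. The exponent is the investor's relative risk aversion.

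#### 2.4.2 EXAMPLE: EXPONENTIAL UTILITY

**Proposition 2** *Let $U(W)=-e^{-\gamma(W-1)}$ on $\mathbf R$, with $\gamma>0$. For a single odds vector with $B=\max_yO_y$,*

$$\tfrac12t^{1/B}\le\Omega(t)\le9\,t^{1/B}.$$

For this investor the exponent is set by the longest shot in the race, and does not depend on $\gamma$.

#### 2.4.3 EXAMPLE: LOGARITHMIC UTILITY

**Proposition 3** *Let $U(W)=\log W$. For any single odds vector on $m$ horses,*

$$\tfrac12t\log(m/t)\le\Omega(t)\le23\,t\log(m/t).$$

This is the case of conditional maximum entropy models. For $m=2$, it is consistent with the upper bound of Qian et al. (2024).

### 2.5 Utilities Admitting Guarantees for All Races

A model builder may want a sample size that suffices however many horses run and whatever their odds.

**Theorem 4** *Let $U$ satisfy Assumption 1, let $\mathcal O$ contain all odds vectors of all lengths, and fix $J\ge3$. Then $R(N,J)\to0$ as $N\to\infty$ if and only if $\sup U<\infty$ and $a>-\infty$.*

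Proof: See Appendix D.

## 3. General Markets

Friedman and Sandow (2003) note that their dual problem relies on the horse race setting. The proofs of Theorems 1 and 2 use only the properties of $\mathcal K$ listed after Equation 1.

**Definition 3** *A market is a nonempty, closed, convex, downward closed subset of $\mathbf R^m$ that is bounded above.*

Consider any decision problem with $m$ states and real utilities that are bounded above. Take the vectors dominated by the utility vector of some action, and form their closed convex hull. The result is a market. Each of its elements can be guaranteed, to any accuracy, by a randomized action. This construction covers incomplete markets, trading constraints, transaction costs, and utilities that are finite at zero wealth, whenever the attainable utilities are bounded above.

We replace $\mathcal O$ by an arbitrary nonempty class of markets, and define $V$, $\mu$, $u_\beta$, $R$ and $\Omega$ as before. Step 3 of our rule now returns the vector $g-\mu(g)\mathbf 1$ directly.

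**Theorem 5** *The conclusions of Theorems 1 and 2 hold, with the same constants, for every nonempty class of markets.*

Proof: Appendices A, B and C are written in this generality. □

The interpretation changes in one respect. In a general market, $u_\beta$ is a guaranteed utility, and an action that delivers it may pay more in some states. The regret does not credit the family with this surplus. Up to a term that does not involve $\beta$, the function $-u_\beta$ is the Fenchel–Young loss of Blondel et al. (2020).

## Appendix A. A Leave-One-Out Inequality

The following lemma compares deleting an observation with giving it extra weight. Its count of $J$ exceptional observations is reminiscent of the support constraints of Calafiore and Campi (2005). Soloff et al. (2024) prove a different stability property of resampling, for bounded predictions at a fixed test point. The change of variables in Step 1 is the one used for objective perturbation by Chaudhuri et al. (2011). We also use the theorem of Prékopa (1973): integrating a log-concave function over some of its variables leaves a log-concave function.

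**Lemma 2** *Let $\ell_1,\dots,\ell_n:\mathbf R^J\to\mathbf R$ be convex and Lipschitz, with arbitrary Lipschitz constants, and let $\lambda>0$. Let $w_1,\dots,w_n$ be independent exponential variables with mean one, and let $\hat\beta(w)$ minimize*

$$F_w(\beta)=\sum_iw_i\ell_i(\beta)+\lambda|\beta|^2.$$

*Let $\rho_i^-$ be the law of $\hat\beta$ when $w_i$ is replaced by zero, and let $\rho_i^+(A)=E[w_i\mathbf 1\{\hat\beta(w)\in A\}]$. Then*

$$\sum_{i=1}^nh(\rho_i^-,\rho_i^+)\le2J.$$

Proof: Until Step 4, we assume that the $\ell_i$ are smooth, and we let $\hat\beta$ minimize $F_w(\beta)-\sigma\xi^T\beta$. Here $\sigma>0$, and $\xi$ is an independent standard normal vector.

*Step 1: the joint density.* The map $\nabla F_w$ is a diffeomorphism of $\mathbf R^J$, and $\nabla F_w(\hat\beta)=\sigma\xi$. The joint density of $(\hat\beta,w)$ is therefore

$$(2\pi\sigma^2)^{-J/2}\,e^{-\Psi(w)}\det\Big(2\lambda\,\mathrm{Id}+\sum_iw_i\nabla^2\ell_i(\beta)\Big),\qquad\Psi(w)=\sum_iw_i+\tfrac12|b+Gw|^2,$$

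where $b+Gw=\nabla F_w(\beta)/\sigma$.

Fix $\beta$. Write each Hessian as a sum of positive semidefinite matrices of rank one. The Cauchy–Binet formula then shows that the determinant is a polynomial in $w$ of degree at most $J$, with nonnegative coefficients. So the joint density equals $\sum_{|\alpha|\le J}c_\alpha\gamma_\alpha(w)$, where $c_\alpha\ge0$ and $\gamma_\alpha$ is the probability density on $\mathbf R_+^n$ proportional to $w^\alpha e^{-\Psi(w)}$.

Under $\gamma_\alpha$, let $m_{\alpha i}$ be the mean of $w_i$, and let $k_{\alpha i}$ be its marginal density at zero. The densities at $\beta$ of $\hat\beta$, $\rho_i^+$ and $\rho_i^-$ are, respectively,

$$p=\sum_\alpha c_\alpha,\qquad p_i^+=\sum_\alpha c_\alpha m_{\alpha i},\qquad p_i^-=\sum_\alpha c_\alpha k_{\alpha i}. \tag{8}$$

The last formula holds because the exponential density equals one at zero.

*Step 2: one monomial.* Fix $\alpha$, and put $\theta_i=\mathrm{Cov}(w_i,\partial_i\Psi)$ under $\gamma_\alpha$. By Prékopa's theorem, the function

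$$z\mapsto\log\int_{\mathbf R_+^n}w^\alpha e^{-\sum_iw_i-|z+Gw|^2/2}\,dw$$

is concave. Its Hessian at $z=b$ is $\mathrm{Cov}(Gw)-\mathrm{Id}$. Hence

$$\sum_i\theta_i=\mathrm{tr}\,\mathrm{Cov}(Gw)\le J.$$

The marginal density of $w_i$ has the form $v^{\alpha_i}\psi(v)$. The function $\psi$ is positive, smooth and $O(e^{-v})$, and it is log-concave by Prékopa's theorem. Thus $E[\partial_i\Psi\mid w_i=v]=-\psi'(v)/\psi(v)$ is nondecreasing in $v$. It follows that $\theta_i\ge0$ for every $i$.

If $\alpha_i=0$, integration by parts gives

$$\theta_i=-\int_0^\infty(v-m_{\alpha i})\psi'(v)\,dv=1-m_{\alpha i}k_{\alpha i}.$$

In that case $m_{\alpha i}k_{\alpha i}\in[0,1]$, so $\sqrt{m_{\alpha i}k_{\alpha i}}\ge1-\theta_i$. At least $n-J$ indices have $\alpha_i=0$. Therefore

$$\sum_i\sqrt{m_{\alpha i}k_{\alpha i}}\ge n-2J.$$

*Step 3: summation.* By Equation 8 and the Cauchy–Schwarz inequality,

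$$\sum_i\sqrt{p_i^+p_i^-}\ \ge\ \sum_\alpha c_\alpha\sum_i\sqrt{m_{\alpha i}k_{\alpha i}}\ \ge\ (n-2J)\,p.$$

Integrating over $\beta$ proves the inequality for the perturbed smooth problem.

*Step 4: the limit.* Mollification gives smooth convex functions that converge uniformly to the $\ell_i$. Let $\sigma\to0$ along the same sequence. By strong convexity, the minimizers converge for each $(w,\xi)$. By dominated convergence, the measures $\rho_i^\pm$ converge weakly. Finally, $h$ is jointly weakly lower semicontinuous, since

$$1-h(\rho,\rho')=\inf_\varphi\tfrac12\Big(\int\varphi\,d\rho+\int\frac1\varphi\,d\rho'\Big),$$

where $\varphi$ ranges over the continuous positive functions bounded away from zero and infinity. □

## Appendix B. Proof of Theorem 2

We first show that little is lost when the score $g$ is turned into an affordable bet.

**Lemma 3** *For any probability measure $\rho$ and any context, the score in Equation 7 satisfies $\mu(g)\le\Omega(t)$.*

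Proof: We suppress $x$. Fix $\nu\in\Delta$, and fix probability measures $\rho_y$ for which the integrals $\int u_\beta(y)\,d\rho_y$ are finite. Draw $Y$ from $\nu$ and then $\beta$ from $\rho_Y$. Let $\bar\rho$ be the law of $\beta$. The posterior $Q_y=\nu_y\,d\rho_y/d\bar\rho$ is a tip with prior $\nu$.

By the Cauchy–Schwarz inequality,

$$\sum_y\nu_y(1-h(\rho,\rho_y))=\int(1-h(Q,\nu))\sqrt{d\bar\rho\,d\rho}\le\big(E(1-h(Q,\nu))^2\big)^{1/2}\le\sqrt{1-I(Q)}.$$

Hence $I(Q)\le2\sum_y\nu_yh(\rho,\rho_y)$. Since $u_\beta\in\mathcal K$, Lemma 1 gives

$$\sum_y\nu_y\int u_\beta(y)\,d\rho_y=E[Q^Tu_\beta]\le E[V(Q)]\le V(\nu)+\Omega(t)+\Lambda\sum_y\nu_yh(\rho,\rho_y).$$

Move the last sum to the left, and take the supremum over each $\rho_y$. We obtain $\nu^Tg-V(\nu)\le\Omega(t)$. Equation 2 completes the proof. □

Now fix $n=N+1$ observations $z_i=(x_i,y_i)$, and put $\ell_i(\beta)=-u_\beta(z_i)$. These functions are convex and Lipschitz. Let $\hat u_{-i}$ be the output of our rule when $z_i$ is left out. The measure in Step 1 of the rule is then $\rho_i^-$. Taking $\rho'=\rho_i^+$ in Equation 7 and using Lemma 3, we find

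$$\hat u_{-i}(z_i)\ge E_w[w_iu_{\hat\beta(w)}(z_i)]-\Lambda h(\rho_i^-,\rho_i^+)-\Omega(t),$$

where $\hat\beta(w)$ is computed from all $n$ observations. For every $\beta$, optimality gives

$$\sum_iw_iu_{\hat\beta(w)}(z_i)\ge\sum_iw_iu_\beta(z_i)-\lambda|\beta|^2.$$

We average over $i$ and apply Lemma 2. Since $2J\Lambda/n\le4\Omega(t)$,

$$\frac1n\sum_i\hat u_{-i}(z_i)\ \ge\ \frac1n\sup_\beta\Big\{\sum_iu_\beta(z_i)-\lambda|\beta|^2\Big\}-5\,\Omega(t). \tag{9}$$

If the $z_i$ are independent with law $P$, the left side has expectation $E[\hat u(X,Y)]$. This proves the first assertion.

As $\lambda\downarrow0$, the supremum in Equation 9 increases to the finite number $\sup_\beta\sum_iu_\beta(z_i)$. There are only finitely many possible samples, so the convergence is uniform over them. Taking expectations proves the second assertion. □

## Appendix C. Proof of the Lower Bound in Theorem 1

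Put $t=J/N$ and $R=R(N,J)$. We may assume that $R<\infty$. Fix one market $\mathcal K$ from the class; all of our problems use it at every context. For $\nu\in\mathbf R_+^m$ and $u\in\mathcal K$, let

$$d(\nu,u)=V(\nu)-\nu^Tu\ge0.$$

This function is positively homogeneous and subadditive in $\nu$. We call $u$ *$\eta$-optimal* for $\nu$ if $d(\nu,u)\le\eta$. We use three facts.

(i) If some $u_\beta$ is $\eta$-optimal for $P(\cdot|x)$ at every $x$, then the regret of any rule is at least $E[d(P(\cdot|X),\hat u(X,\cdot))]-\eta$.

(ii) If $s\in\mathcal K$, then $\mu(s)\le0$, and so $s-\mu(s)\mathbf 1\ge s$.

(iii) If $s_y-s_{y'}\to\infty$ for all $y'\ne y$, then $s_y-\mu(s)\to V(e_y)$. Indeed, for any $v\in\mathcal K$, we eventually have $s-(s_y-v_y)\mathbf 1\le v$, and hence $s_y-\mu(s)\ge v_y$.

### C.1 Pairs

**Lemma 4** *For all $p_0,p_1\in\Delta$,*

$$\delta(p_0,p_1):=\inf_{u\in\mathcal K}\{d(p_0,u)+d(p_1,u)\}\le R\,\big(16+32\,h(p_0,p_1)/t\big).$$

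Proof: We use the method of Assouad (1983). Write $h=h(p_0,p_1)$ and $\theta=(1+2h/t)^{-1}$. Choose $v_0,v_1\in\mathcal K$ that are $\eta$-optimal for $p_0,p_1$, respectively.

Take contexts $1,\dots,J$, each of probability $\theta/J$, and a spare context of probability $1-\theta$. The benchmark score is $v_0$ everywhere. At context $j$, the $j$-th feature is $v_1-v_0$ and the other features vanish. At the spare context, all features vanish.

For $b\in\{0,1\}^J$, let $P_b$ give $Y$ the law $p_{b_j}$ at context $j$, and the law $p_0$ at the spare context. By (ii), the parameter $\beta=b$ is $\eta$-optimal at every context.

If $b$ and $b'$ differ only in coordinate $j$, then

$$\sum\sqrt{P_b^NP_{b'}^N}=(1-\theta h/J)^N\ge1-\theta h/t\ge\tfrac12.$$

By the Cauchy–Schwarz inequality, $\sum\min\{P_b^N,P_{b'}^N\}\ge1/8$. For any rule, the expected values of $d$ at context $j$ under $P_b$ and $P_{b'}$ therefore add up to at least $\delta(p_0,p_1)/8$. Averaging over $b$, summing over $j$ and using (i), we get $R\ge\theta\,\delta(p_0,p_1)/16-\eta$. Let $\eta\to0$. □

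### C.2 Leaks

Let $\nu\in\Delta$, and let $S$ be a set of states. The *leak* on $S$ names the winner if the winner is in $S$, and is silent otherwise. Its value is

$$\mathrm{leak}(\nu,S)=V(\nu\mathbf 1_{S^c})+\sum_{y\in S}\nu_yV(e_y)-V(\nu).$$

For every $u\in\mathcal K$,

$$d(\nu\mathbf 1_{S^c},u)+\sum_{y\in S}\nu_yd(e_y,u)=\mathrm{leak}(\nu,S)+d(\nu,u). \tag{10}$$

**Lemma 5** *For all $\nu$ and $S$, we have $\mathrm{leak}(\nu,S)\le R\,(4+40\,\nu(S)/t)$.*

Proof: We hide a few exceptional contexts among many ordinary ones, as in the classification lower bounds of Massart and Nédélec (2006).

Put $\tau=\nu(S)$. If $\tau=0$, the leak has value zero. If $\tau=1$, we can remove a state of positive probability from $S$ without changing the value. We may therefore assume that $0<\tau<1$. Put

$$\nu^0=\nu(\cdot|S^c),\qquad n=\lceil1/\tau\rceil\ge2,\qquad K=\lfloor J/3\rfloor,\qquad p=\min\Big\{\frac1{Kn},\frac1{4N}\Big\}.$$

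*The distributions.* Take $K$ blocks of $n$ contexts, each context having probability $p$. A spare context receives the remaining probability. Independently in each block, draw an exceptional context $x^*$ uniformly, and a state $y^*$ from $\nu(\cdot|S)$. At $x^*$, the winner is $y^*$ with certainty. At all ordinary contexts, including the spare one, the winner has law $\nu^0$.

*The family.* Let the benchmark score at every context be a vector $v\in\mathcal K$ that is $\eta$-optimal for $\nu^0$. Give each block three features of its own. Assign distinct integers $z$ to the pairs $(x,y)$ with $x$ in the block and $y\in S$. The three features equal $(1,z,z^2)$ on these pairs and vanish elsewhere. Any remaining features vanish identically.

Let $z^*$ be the integer assigned to $(x^*,y^*)$. For any $c>0$, we can choose the parameters of the block so that

$$\beta^Tf=c\,(1-2(z-z^*)^2)$$

on its pairs. This equals $c$ at $(x^*,y^*)$ and is negative at the other pairs. At an ordinary context, the score is then at most $v$ and agrees with $v$ off $S$. So $u_\beta$ is $\eta$-optimal there, by (ii). At $x^*$ it is $\eta$-optimal for large $c$, by (iii). Thus (i) applies.

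*The regret.* Put

$$d_0(u)=d(\nu^0,u),\qquad d_1(u)=\sum_{y\in S}\frac{\nu_y}\tau\,d(e_y,u).$$

Since $n-1\ge(1-\tau)/\tau$, Equation 10 gives

$$d_1(u)+(n-1)d_0(u)\ge\mathrm{leak}(\nu,S)/\tau. \tag{11}$$

Fix a block, and condition on the draws in the other blocks. Let $E_0$ denote expectation when every context in the fixed block is ordinary. Let $\mathcal M$ be the set of its contexts that are missing from the sample, and let $M=|\mathcal M|$.

A sample that does not contain $x^*$ has the same probability whether or not $x^*$ is exceptional. Averaged over $(x^*,y^*)$, the contribution of the block to the expectation in (i) is therefore at least

$$\frac pn\,E_0\sum_{x^*\in\mathcal M}\Big[d_1(\hat u(x^*,\cdot))+\sum_{x\in\mathcal M\setminus\{x^*\}}d_0(\hat u(x,\cdot))\Big]=\frac pn\,E_0\sum_{x\in\mathcal M}\big[d_1(\hat u(x,\cdot))+(M-1)d_0(\hat u(x,\cdot))\big].$$

By Equation 11, this is at least

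$$p\,\frac{E_0[M(M-1)]}{n(n-1)}\,\frac{\mathrm{leak}(\nu,S)}\tau=p\,(1-2p)^N\,\frac{\mathrm{leak}(\nu,S)}\tau\ge\frac{p\,\mathrm{leak}(\nu,S)}{2\tau}.$$

Summing over the blocks and letting $\eta\to0$, we get $R\ge Kp\,\mathrm{leak}(\nu,S)/(2\tau)$. Finally, $n\le2/\tau$ and $K\ge J/5$, so $Kp\ge\min\{\tau/2,t/20\}$. □

### C.3 Arbitrary Tips

Let $Q$ be a tip with prior $\nu$ and $I(Q)\le t$. Almost surely, $Q$ vanishes off the support of $\nu$, and we take all sums over that support. Define the truncated posterior and the mean excess by

$$T_y=\min\{Q_y,2\nu_y\},\qquad\zeta_y=E[Q_y-T_y]\in[0,\nu_y].$$

For $r\ge0$, we have $r-2\le2(\sqrt r-1)^2$, because the difference is $(\sqrt r-2)^2$. We also have $(\min\{r,2\}-1)^2\le6(\sqrt r-1)^2$, because $(1+\sqrt2)^2<6$. Equation 5 therefore gives

$$\sum_y\zeta_y\le4t,\qquad E[\chi]\le12t,\quad\text{where }\chi=\sum_y\frac{(T_y-\nu_y)^2}{\nu_y}. \tag{12}$$

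By subadditivity, every $u\in\mathcal K$ satisfies

$$\mathrm{val}(Q)\le E[d(Q,u)]\le E[d(T,u)]+\sum_y\zeta_yd(e_y,u). \tag{13}$$

We take $u$ to be $\eta$-optimal for $\nu$, and bound the two terms separately.

*The first term.* Put $T'=2\nu-T\ge0$. The total masses of $T$ and $T'$ are positive and add up to 2. Each is therefore at most 2, and their product is at most 1. Let $p_0,p_1$ be the normalizations of $T,T'$. Then

$$1-h(p_0,p_1)\ge\sum_y\sqrt{T_yT'_y}=\sum_y\nu_y\sqrt{1-(T_y/\nu_y-1)^2}\ge1-\chi.$$

Since $T+T'=2\nu$, the vector $u$ minimizes $d(T,\cdot)+d(T',\cdot)$ to within $2\eta$. By Lemma 4,

$$d(T,u)\le2\delta(p_0,p_1)+2\eta\le R\,(32+64\chi/t)+2\eta.$$

By Equation 12, $E[d(T,u)]\le800R+2\eta$.

*The second term.* Let $S$ be a random set that contains each $y$ with probability $\zeta_y/\nu_y$. Then $E[\nu(S)]\le4t$. By Equation 10 and Lemma 5,

$$\sum_y\zeta_yd(e_y,u)=E\sum_{y\in S}\nu_yd(e_y,u)\le E[\mathrm{leak}(\nu,S)]+\eta\le164R+\eta.$$

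Letting $\eta\to0$, we obtain $\mathrm{val}(Q)\le964R$. The market and the tip were arbitrary, so $\Omega(t)\le964R$. □

## Appendix D. The Value of a Tip for Particular Utilities

For a nonempty proper set $S$ of horses, let $Q^{S,\tau}$ be the tip that equals $\pi(\cdot|S)$ with probability $\tau$, and $\pi(\cdot|S^c)$ otherwise. By Equation 6, its information is at most $3\tau/2$. In the upper bounds below, $Q$ is an arbitrary tip with prior $\nu$ and $I(Q)\le t$.

### D.1 Proof of Proposition 1

Put $L=\sup U-U$. Let $W=W(Q)$ be an $\eta$-optimal bet for $Q$, chosen measurably from a countable dense set of bets. For $0<\epsilon\le1$, put

$$W'=\epsilon\mathbf 1+(1-\epsilon)W,\qquad\bar W=E[W'],\qquad Z_y=U(W'_y)-U(\bar W_y).$$

The vector $\bar W$ is a bet that does not use the tip. Since $L$ is convex and positive, $L(W'_y)\le L(W_y)+\epsilon L(1)$. Hence

$$\mathrm{val}(Q)\le\eta+\epsilon L(1)+\sum_y\nu_yE[r_yZ_y]. \tag{14}$$

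We have $|Z_y|\le L(\epsilon)$, and $E[Z_y]\le0$ by Jensen's inequality. Equation 5 and the Cauchy–Schwarz inequality give $\sum_y\nu_yE|r_y-1|\le2\sqrt{2t}$. So, without any condition on risk aversion,

$$\Omega(t)\le\epsilon L(1)+3L(\epsilon)\sqrt t. \tag{15}$$

We now use the condition on risk aversion. Put $A=\max\{1,2/\kappa_0\}L(\epsilon/2)$. For $v\ge\epsilon$,

$$\frac{U'(v)^2}{-U''(v)}\le\frac{vU'(v)}{\kappa_0}\le\frac{2(U(v)-U(v/2))}{\kappa_0}\le A.$$

Thus $e^{U/A}$ is concave on $[\epsilon,\infty)$, and so $E[e^{Z_y/A}]\le1$.

For $|z|\le1$, $r\ge0$ and $k=\sqrt r-1$, we have

$$rz=z+2kz+k^2z\le z+z^2/3+4k^2\le e^z-1+4k^2.$$

We apply this with $z=Z_y/A$ in Equation 14 and use Equation 5. The result is $\Omega(t)\le\epsilon L(1)+8At$. Minimizing over $\epsilon$ gives $\Omega(t)\le C\Phi(t)$.

For the lower bound, suppose that no price exceeds $2/3$. Then some set has total price in $[1/3,2/3]$: either a single horse does, or we add horses until the total first reaches $1/3$. Passing to the complement if necessary, we obtain a set $S$ with $s=\pi(S)\in[1/3,1/2]$.

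Take the tip $Q^{S,\tau}$ with $\tau=t/2$. Consider any bet that does not use the tip, and let $v\in(0,1/s)$ be its mean wealth under $\pi(\cdot|S)$. By Jensen's inequality, it falls short of $E[V(Q^{S,\tau})]$ by at least

$$(1-\tau)\Big[U\Big(\frac1{1-s}\Big)-U\Big(\frac{1-sv}{1-s}\Big)\Big]+\tau\Big[U\Big(\frac1s\Big)-U(v)\Big]\ \ge\ \frac{U'(2)}4\,v+\frac t2\,(L(v)-L(2))_+.$$

If $v\le1/2$, then $L(v)-L(2)\ge(1-L(2)/L(1/2))L(v)$, so the right side is at least $c\,\Phi(t)$. If $v>1/2$, the right side is at least $U'(2)/8$. This also suffices, since $\Phi(t)\le\Phi(1)$. □

### D.2 Proof of Proposition 2

The inequality of arithmetic and geometric means gives $V=-\Gamma$, where

$$\Gamma(\nu)=\prod_y(\nu_y/\pi_y)^{\pi_y}.$$

We note that $B\ge2$.

Let $S$ consist of a horse with odds $B$, and let $\tau=t/2$. The function $\Gamma$ vanishes at both values of $Q^{S,\tau}$. Hence

$$\mathrm{val}(Q^{S,\tau})=(\tau B)^{1/B}\Big(\frac{1-\tau}{1-1/B}\Big)^{1-1/B}\ge\tfrac12t^{1/B}.$$

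For the upper bound, let $\nu_j$ be the smallest coordinate of $\nu$. If $\nu_j=0$, the value is zero. Otherwise,

$$\mathrm{val}(Q)=\Gamma(\nu)\,E\Big[\sum_y\pi_yr_y-\prod_yr_y^{\pi_y}\Big]. \tag{16}$$

Applying the inequality of the means to the coordinates other than $j$, we get

$$\Gamma(\nu)\le\nu_j^{\pi_j}\,\pi_j^{-\pi_j}(1-\pi_j)^{-(1-\pi_j)}\le2\nu_j^{1/B}.$$

Let $k=\max_y|\sqrt{r_y}-1|$. If $k\ge1/2$, the bracket in Equation 16 is at most $(1+k)^2\le9k^2$. If $k<1/2$, it is at most $\sum_y\pi_y(r_y-1-\log r_y)\le3k^2$, because $\log(1+z)\ge z-z^2$ for $|z|\le1/2$.

By Equation 5, $E[k^2]\le2t/\nu_j$. The expectation in Equation 16 is also at most one. Therefore

$$\mathrm{val}(Q)\le2\nu_j^{1/B}\min\{1,18t/\nu_j\}\le2(18t)^{1/B}\le9\,t^{1/B}.\qquad\square$$

### D.3 Proof of Proposition 3

Give one horse prior probability $1-t/2$, spread the rest evenly, and reveal the winner. By Equation 6, the information is at most $t$. The value is the entropy of the prior, which is at least

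$$\tfrac t2\log(2(m-1)/t)\ge\tfrac t2\log(m/t).$$

For the upper bound, let $u_y$ tend to $\log(\nu_y/\pi_y)$ on the support of $\nu$ in Equation 13. Write $|T|$ for the total mass of $T$. In the limit,

$$d(T,u)=\sum_yT_y\log\frac{T_y}{\nu_y}-|T|\log|T|\le\sum_yT_y\Big(\frac{T_y}{\nu_y}-1\Big)+1-|T|=\chi.$$

With $z=\sum_y\zeta_y\le4t$, we also have

$$\sum_y\zeta_yd(e_y,u)\le\sum_y\zeta_y\log\frac1{\zeta_y}\le z\log\frac mz\le4t\log\frac mt+t.$$

By Equation 12, $\mathrm{val}(Q)\le13t+4t\log(m/t)\le23\,t\log(m/t)$. □

### D.4 Proof of Theorem 4

By Theorem 1, it suffices to decide when $\Omega(t)\to0$ as $t\to0$. If $a$ is finite, the change of wealth $W\mapsto(W-a)/(1-a)$ preserves the budget constraint, so we may take $a=0$.

If $a=0$ and $\sup U<\infty$, we let $t\to0$ and then $\epsilon\to0$ in Equation 15. This gives $\Omega(t)\to0$.

In the remaining cases, take $m$ horses with equal odds and a uniform prior $\nu$, so that $V(\nu)=U(1)$.

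If $a=0$ and $\sup U=\infty$, revealing the winner is worth $U(m)-U(1)$, which is unbounded in $m$. Since $I\le1$ for every tip, Lemma 1 gives $\Omega(t)=\infty$ for all $t$.

If $a=-\infty$, reveal whether the first horse wins. The information is at most $3/(2m)$. After either message, the investor can bet without limit against a horse that is known to lose. The value is therefore $\sup U-U(1)$. Since $m$ is arbitrary, $\Omega(t)\ge\sup U-U(1)>0$ for all $t$. □

## Appendix E. Proof of Theorem 3

Put $\bar u=V(e_1)=V(e_2)$. Let $\phi(z)=z-\mu(z,0)=-\mu(0,-z)$ be the utility on the first horse under the score $(z,0)$. The function $\phi$ is nondecreasing, $\phi(0)=U(1)$, and $\phi(z)\le\bar u+z$. By (iii) of Appendix C, $\phi(z)\to\bar u$ as $z\to\infty$. Also, $\phi(1)<\bar u$, since some wealth can always be moved from the second horse to the first. Put $c_U=(\bar u-\phi(1))/2$.

Take two contexts and the benchmark score zero. The feature is $(1,0)$ at the first context and $(-c,0)$ at the second, where $c>0$. The first horse always wins. Let $\theta$ be the probability that the rule returns $\beta\ge1$ when its sample contains only the first context.

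If $\theta\le1/2$, let the first context have probability one. The regret is then at least $c_U$.

If $\theta>1/2$, let the second context have probability $1/(2N)$. With probability at least $1/(8N)$, this context is absent from the sample, the rule returns $\beta\ge1$, and the context then occurs. On that event the utility is at most $\bar u-c$, and it never exceeds $\bar u$. Comparing with $\beta=0$, we see that the regret is at least $c/(8N)-(\bar u-U(1))$. This exceeds $c_U$ for a sufficiently large $c$, which depends only on $U$ and $N$. □

## References

Y. Altun and A. Smola. Unifying divergence minimization and statistical inference via convex duality. *Proceedings of COLT*, 2006.

P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296:1021, 1983.

M. Blondel, A. Martins, and V. Niculae. Learning with Fenchel–Young losses. *Journal of Machine Learning Research*, 21(35):1, 2020.

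G. Calafiore and M. Campi. Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming*, 102:25, 2005.

K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. *Journal of Machine Learning Research*, 12:1069, 2011.

M. DeGroot. Uncertainty, information, and sequential experiments. *Annals of Mathematical Statistics*, 33:404, 1962.

D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19:633, 1991.

M. Dudík, S. Phillips, and R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *Journal of Machine Learning Research*, 8:1217, 2007.

J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64:76, 2002.

D. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: The importance of being improper. *Proceedings of COLT*, 2018.

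C. Friedman, J. Huang, and S. Sandow. A utility-based approach to some information measures. *Entropy*, 9:1, 2007.

C. Friedman and S. Sandow. Learning probabilistic models: An expected utility maximization approach. *Journal of Machine Learning Research*, 4:257, 2003.

P. Grünwald and A. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 32:1367, 2004.

E. Hazan, T. Koren, and K. Levy. Logistic regression: Tight bounds for stochastic and online optimization. *Proceedings of COLT*, 2014.

J. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 35:917, 1956.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34:2326, 2006.

J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *Journal of Machine Learning Research*, 23, 2022.

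M. Newton and A. Raftery. Approximate Bayesian inference with the weighted likelihood bootstrap. *Journal of the Royal Statistical Society B*, 56:3, 1994.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335, 1973.

N. Puchkin and N. Zhivotovskiy. Exploring local norms in exp-concave statistical learning. *Proceedings of COLT*, 2023.

J. Qian, A. Rakhlin, and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.

D. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 9:130, 1981.

J. Soloff, R. Barber, and R. Willett. Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25, 2024.

R. Stratonovich. On value of information. *Izvestiya of the USSR Academy of Sciences, Technical Cybernetics*, 5:3, 1965.

V. Vovk. Aggregating strategies. *Proceedings of COLT*, 1990.
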